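# Tight Stability and Generalization at Every Privacy Level under Byzantine Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Boudou, Le Bars, Gupta and Bellet recently bounded the uniform stability of Byzantine-robust distributed gradient descent under local differential privacy. Their bounds match for one aggregation rule, SMEA, when privacy is weak and the dimension is proportional to the number of participants. They leave open a matching upper bound under strong privacy.

We determine the stability at every noise level and extend the lower bound to every translation-equivariant robust rule, in every dimension. Past the membership-inference threshold, stability reaches a plateau, and it tends to zero only if the domain is bounded. For SMEA with a constant Byzantine fraction, we also determine the worst-case generalization error itself. With $m$ samples per participant and dimension proportional to the number of participants, this error is $\sqrt m$ times smaller than stability under weak privacy, and its noise threshold is $\sqrt m$ times larger.

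## 1 Introduction

Federated systems must protect their participants from the server and from one another. Local differential privacy (LDP) addresses the first concern by having participants perturb their gradients. Robust aggregation addresses the second by limiting the influence of Byzantine participants. The two defenses interact: noise gives malicious messages more room to hide, but it also conceals the data that an attacker needs in order to cause overfitting. We quantify the combined effect.

**Related work.** Allouah et al. [3] established a trilemma between privacy, robustness and optimization error, and introduced the SMEA rule. Boudou et al. [2] extended the stability analysis of Hardt et al. [5] to robust aggregation without noise.

Our starting point is their subsequent paper [1]. Consider $n$ participants, $f$ of them Byzantine, with $m$ samples each, running $T$ steps of size $\gamma$ with noise level $\sigma$ in dimension $d$. For convex, smooth, $C$-Lipschitz losses and a rule with robustness coefficient $\kappa$, they bound stability by a constant times
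$$
\gamma CT\Big(\frac{C}{(n-f)m}+\sqrt\kappa\, s\Big),\qquad s:=C+\sigma\Big(1+\sqrt{\tfrac d{n-f}}\Big). \tag{1}
$$
They give a matching lower bound for SMEA when $f\asymp n\asymp d$, $n$ is large, $T$ is at most exponential in $n$, and $\sigma\lesssim\sigma_{\rm base}:=C\sqrt T/m$. For larger noise they use the generic implication from privacy to stability [6], which leaves a range where tightness is unknown. Their passage from stability to generalization lower bounds uses [2, Lemma 4.1], which assumes $m=1$ and loses a factor $4(n-f)$.

In robust statistics, Iverson et al. [10] prove that accurate Gaussian mean estimators have sensitivity $\Omega(\eta+\sqrt{\eta d/n})$ to the modification of an $\eta$-fraction of the sample. Chen et al. [11] attain this rate up to logarithms. The same rate appears in our Theorem 3.2, whose two noise terms correspond to the mean and variance obstructions of [10]. We need a version in which the corrupted set is fixed beforehand and the bias keeps one direction over all rounds.

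We also build on Hellinger bounds for stability [7], supersamples [8], fully adaptive Gaussian composition [9], resilience [12], Feldman's packing losses [13], and Marton's coupling [14].

**Contributions.**

**(i) Stability at every noise level.** We show that stability is governed by a product: the distance by which the attacker can move the model, times its membership-inference advantage. This supplies the upper bound left open in [1] and closes the range of unknown tightness.

**(ii) A lower bound for every equivariant rule.** It holds for all $n,f,d,m,\sigma$ and all $T\ge2$. For $f<n/3$, it is optimal among such rules up to a factor $\sqrt{\ln(en/f)}$ in one term.

**(iii) The generalization error.** We prove an upper bound for all robust rules, and a matching lower bound for SMEA with a constant Byzantine fraction. Both its size and its noise threshold differ from those of stability.

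## 2 Preliminaries

**Problem setting.** Let $1\le f<n/2$. The honest set $\mathcal H$ has size $h=n-f$. Participant $i\in\mathcal H$ holds $m$ independent samples from a distribution $p_i$, with empirical risk $\widehat R_i$. We write $\widehat R_{\mathcal H}$ and $R_{\mathcal H}$ for the empirical and population risks averaged over $\mathcal H$, and assume that they are finite.

The domain $\Theta\subseteq\mathbb R^d$ is closed and convex, with diameter at most $D\in(0,\infty]$. Every loss $\ell(\cdot;z)$ is convex and $(1/\gamma)$-smooth on $\mathbb R^d$, and $\|\nabla\ell(\theta;z)\|\le C$ on $\Theta$. The smoothness requirement is the condition $\gamma\le1/L$ of [1].

**Robust aggregation.** For $A\subseteq[n]$, let $\bar x_A$ be the mean of $(x_i)_{i\in A}$, and define the scatter matrix
$$
\mathrm{Sc}(A)=\sum_{i\in A}(x_i-\bar x_A)(x_i-\bar x_A)^\top .
$$

**Definition 2.1.** A Borel map $F:(\mathbb R^d)^n\to\mathbb R^d$ is *$(f,\kappa)$-robust* if
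$$
\|F(x)-\bar x_A\|^2\le\kappa\,\|\mathrm{Sc}(A)\|_{\rm sp}/h
$$
for all $x$ and all $A$ of size $h$. It is *translation-equivariant* if adding $v$ to every input adds $v$ to the output.

Necessarily $\kappa\ge f/(n-2f)\ge1/h$ [4, Proposition 6]. SMEA returns $\bar x_A$ for a set $A$ of size $h$ minimizing $\|\mathrm{Sc}(A)\|_{\rm sp}$, with ties broken by a fixed order on sets. It commutes with Euclidean isometries and is robust with $\kappa=4fh/(n-2f)^2$ [3, Proposition 5.1]. The coordinate-wise median and trimmed mean are other translation-equivariant robust rules.

**The Safe-D(S)GD algorithm.** Start from a fixed $\theta_0\in\Theta$. In round $t=0,\dots,T-1$, the honest messages and the update are
$$
x_t^i=\nabla\widehat R_i(\theta_t)+\xi_t^i,\qquad \theta_{t+1}=\Pi_\Theta\big(\theta_t-\gamma F(x_t^1,\dots,x_t^n)\big),
$$
where the $\xi_t^i\sim\mathcal N(0,\sigma^2I_d)$ are independent and $\sigma>0$. The output is $\theta_T$. This is Safe-DGD. Safe-DSGD uses the gradient of one uniformly sampled local point instead. Statements concern Safe-DGD unless we say otherwise.

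**Privacy and attacks.** Set
$$
\Delta=\frac{C\sqrt T}{m\sigma}=\frac{\sigma_{\rm base}}\sigma .
$$
Under the $(\varepsilon,\delta)$ calibration of [1], $\Delta=\varepsilon/\sqrt{8\ln(1/\delta)}$.

As in [1, Section 2], the attacker observes all communication. Its messages are functions of its own random seed and of the honest messages up to and including the current round. It may know the loss, the distributions and the two datasets being compared. It learns about the dataset actually used, and about the honest noise, only through messages. The *transcript* $\mathsf X$ consists of its seed and all honest messages, and determines every iterate.

**Stability and generalization.** Define
$$
\mathrm{Stab}(F,D)=\sup\big|\mathbb E_{\mathcal S}\,\ell(\theta_T;z)-\mathbb E_{\mathcal S'}\ell(\theta_T;z)\big|,
$$
$$
\mathrm{Gen}(F,D)=\sup\big|\mathbb E[R_{\mathcal H}(\theta_T)-\widehat R_{\mathcal H}(\theta_T)]\big|.
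$$
Both suprema range over domains, initial points, losses, Byzantine sets and attacks. The first also ranges over test points $z$ and honest datasets $\mathcal S,\mathcal S'$ differing in one sample. The second also ranges over the $p_i$.

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. A subscript $\alpha$ permits dependence on $\alpha$.

## 3 Tight bounds in every privacy regime

All proofs are in Appendix B. For $k\ge1$, put
$$
\Psi_k=\min\Big\{1,\ \Delta,\ \Delta\sqrt{\frac kh},\ \sqrt{\frac k{hm}}\Big\}.
$$

**Upper bounds.** The first theorem applies to any robust rule.

**Theorem 3.1.** *Let $F$ be $(f,\kappa)$-robust. For every $\sigma>0$,*
$$
\mathrm{Stab}(F,D)\le 9\,C\min\{D,\ \gamma T\sqrt\kappa\,s\}\,\min\{1,\Delta\}, \tag{2}
$$
$$
\mathrm{Gen}(F,D)\lesssim C\min\{D,\ \gamma(T\sqrt\kappa+\sqrt T)\,s\}\,\Psi_d. \tag{3}
$$
*For $\mu$-strongly convex losses, $\gamma T$ in (2) can be replaced by $\min\{\gamma T,2/\mu\}$. Both versions of (2) hold for Safe-DSGD with $\Delta$ replaced by*
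$$
\Delta_{\rm SGD}=\sqrt{2T(e^{4C^2/\sigma^2}-1)}\,/\,m,
$$
*which is at most $4\Delta$ when $\sigma\ge2C$.*

Thus (1) can be multiplied by $\min\{1,\Delta\}$, even when the loss is unbounded. To prove this, we subtract a run from which the affected participant has been removed, and apply the privacy guarantee only to the remainder.

**Lower bounds.** The instability is not specific to SMEA.

**Theorem 3.2.** *Let $T\ge2$. Let $F$ be translation-equivariant and $(f,\kappa)$-robust for some finite $\kappa$. Then, already for linear losses on $\mathbb R^d$,*
$$
\mathrm{Stab}(F,\infty)\ge\frac{\gamma CT}{120}\cdot\frac{fC+\sigma f+\sigma\sqrt{fd}}{n}\cdot\min\{1,\Delta\}. \tag{4}
$$
*Conversely, if $f<n/3$, there is such a rule, with $\kappa=4fh/(n-2f)^2$, for which*
$$
\mathrm{Stab}(F,\infty)\lesssim\gamma CT\cdot\frac{fC+\sigma f\sqrt{\ln(en/f)}+\sigma\sqrt{fd}}{n}\cdot\min\{1,\Delta\}. \tag{5}
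$$

When $f\asymp n$, bounds (2) and (4) match. Every translation-equivariant rule with $\kappa=O(1)$ then has stability of order $\gamma CTs\min\{1,\Delta\}$, in every dimension and at every noise level.

For SMEA we can also treat small Byzantine fractions, bounded domains and generalization. We assume $f<n/3$, which is the hypothesis $f/(n-f)<1/2$ of [1, Theorem 3.2].

**Theorem 3.3.** *Let $F$ be SMEA, $f<n/3$ and $\alpha\in(0,1)$.*

*(i) Let $d,T\ge2$. If $\max\{f,d\}\ge\alpha n$, or if $\sigma\le C/1000$, then*
$$
\mathrm{Stab}(F,\infty)\asymp_\alpha\gamma CT\sqrt{f/n}\;s\,\min\{1,\Delta\}.
$$

*(ii) Let $f\ge\alpha n$, $n\ge n_0(\alpha)$, $d\ge3$, $T\ge4$ and $D\in[\gamma C,\infty]$. For all $m\ge1$ and $\sigma>0$,*
$$
\mathrm{Stab}(F,D)\asymp_\alpha C\min\{D,\gamma Ts\}\,\min\{1,\Delta\},
$$
$$
\mathrm{Gen}(F,D)\asymp_\alpha C\min\{D,\gamma Ts\}\,\Psi_d .
$$
*Over $\mu$-strongly convex losses with $\mu\le1/\gamma$, the stability formula holds with $D$ replaced by $\min\{D,C/\mu\}$.*

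Part (i) gives the order $\sqrt{f/n}$ at arbitrarily small noise. For $f<n/3$, the noise-free term in the lower bounds of [1, 2] has order $f/n$.

**A plateau, and a second threshold for generalization.** The following corollary rewrites Theorem 3.3(ii) as a function of the noise.

**Corollary 3.4.** *In the setting of Theorem 3.3(ii), let $a=1+\sqrt{d/h}$ and*
$$
\sigma_D=\frac D{\gamma Ta},\qquad \sigma_{\rm gen}=\sigma_{\rm base}\sqrt{\min\{m,\max\{1,hm/d\}\}}.
$$
*For $\sigma\ge C/a$,*
$$
\mathrm{Stab}\asymp_\alpha\gamma CTa\,\min\{\sigma,\sigma_D\}\,\min\Big\{1,\frac{\sigma_{\rm base}}\sigma\Big\},
$$
$$
\mathrm{Gen}\asymp_\alpha\gamma CTa\,\min\{\sigma,\sigma_D\}\,\min\Big\{1,\frac{\sigma_{\rm gen}}\sigma\Big\}\,\min\Big\{1,\sqrt{\frac d{hm}}\Big\}.
$$

Suppose that $C/a\le\sigma_{\rm base}\le\sigma_D$. Stability grows linearly up to $\sigma_{\rm base}$, stays at order $\gamma C^2T^{3/2}a/m$ up to $\sigma_D$, and then decays as $1/\sigma$. On the plateau, the attacker's extra room to move the model offsets its loss of information. If $D=\infty$, the plateau never ends. At $\sigma=\sqrt{\sigma_{\rm base}\sigma_D}$, the better of the two upper bounds in [1] is too large by a factor of order at least $\sqrt{\sigma_D/\sigma_{\rm base}}$.

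Generalization has the same order as stability at all noise levels only when $d\gtrsim hm$. In the regime $d\asymp n$ of [1], it is smaller by a factor $\sqrt m$ under weak privacy. On a sufficiently large domain, it keeps growing until $\sqrt m\,\sigma_{\rm base}$. The reason is that the attacker can still infer a participant's empirical mean after individual samples have become undetectable.

## 4 Conclusion

For SMEA with a constant Byzantine fraction below $1/3$, we have determined both the worst-case stability and the worst-case generalization error at every privacy level. On unbounded domains, the same stability rate holds for every translation-equivariant rule with bounded robustness coefficient.

Some cases remain open. A logarithmic gap separates (4) from (5) when $f=o(n)$ and $d\ll f\ln(n/f)$. Our lower bounds do not track the growth of $\kappa$ as $f\to n/2$. The generalization lower bound is proved only for SMEA with $f\asymp n$, and it uses heterogeneous participants and a domain contained in a subspace. Smaller rates may hold for narrower classes of problems.

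## A Expansivity and concentration results

We use the following standard facts.

**(A1)** If $g$ is convex and $(1/\gamma)$-smooth and $0\le\gamma'\le\gamma$, then $\theta\mapsto\theta-\gamma'\nabla g(\theta)$ is nonexpansive. It is $(1-\gamma'\mu)$-Lipschitz if $g$ is $\mu$-strongly convex. Projection onto $\Theta$ is nonexpansive. See [5] and [1, Appendix B].

**(A2)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. For $G\sim\mathcal N(0,I_d)$ and any $v$, we have $\mathbb E\|v+G\|\ge\mathbb E\|G\|\ge\sqrt d/2$. A standard Gaussian $d\times h$ matrix $\Xi$ satisfies $\mathbb E\|\Xi\|_{\rm sp}^2\le(\sqrt d+\sqrt h)^2+1$. See [15, Chapters 5 and 7].

**(A3)** Let $X$ be a continuous process on a subset of a $k$-dimensional ball of radius $r$, with $\|X_\theta-X_{\theta'}\|_{\psi_2}\le K\|\theta-\theta'\|$. The tail form of Dudley's inequality [15, Theorem 8.1.6] gives
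$$
\Big\|\sup_{\theta,\theta'}|X_\theta-X_{\theta'}|\Big\|_{L^4}\lesssim Kr\sqrt k .
$$

## B Deferred proofs from Section 3

### B.1 Supporting lemmas

**Lemma B.1.** *Let $\mathcal S,\mathcal S'$ differ in one sample of participant 1. Enlarge the transcript by the noise vectors and sampled indices of the other honest participants. If a real function $W$ of this enlarged transcript has $L^2$ norm at most $w$ under both datasets, then*
$$
|\mathbb E_{\mathcal S}W-\mathbb E_{\mathcal S'}W|\le3w\min\{1,\Delta\}.
$$
*For Safe-DSGD, the same holds with $\Delta_{\rm SGD}$.*

*Proof.* Let $P,P'$ be the two laws. Given the past, they differ in round $t$ only through the message of participant 1. Its two means are at most $2C/m$ apart, so the chain rule gives $\mathrm{KL}(P\|P')\le2\Delta^2$.

For Safe-DSGD, let $N_v$ be the density of $\mathcal N(v,\sigma^2I)$. The two conditional laws are mixtures of densities $N_c$ with $\|c\|\le C$, and their difference has the form $(N_v-N_{v'})/m$. By convexity of $t\mapsto1/t$, their $\chi^2$ divergence is at most
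$$
\frac1{m^2}\sup_{\|c\|\le C}\int\frac{(N_v-N_{v'})^2}{N_c}\le\frac{4(e^{4C^2/\sigma^2}-1)}{m^2},
$$
where we used $\chi^2(N_v\|N_c)=e^{\|v-c\|^2/\sigma^2}-1$. Since $\mathrm{KL}\le\chi^2$, we get $\mathrm{KL}(P\|P')\le2\Delta_{\rm SGD}^2$.

Finally, $H^2:=\int(\sqrt{dP}-\sqrt{dP'})^2\le\min\{2,\mathrm{KL}(P\|P')\}$. Cauchy–Schwarz gives
$$
\Big|\int W(\sqrt{dP}+\sqrt{dP'})(\sqrt{dP}-\sqrt{dP'})\Big|\le2wH,
$$
and $2\sqrt2<3$. ∎

For random data, define the posterior gap
$$
\Gamma(\theta)=R_{\mathcal H}(\theta)-\mathbb E[\widehat R_{\mathcal H}(\theta)\mid\mathsf X].
$$
Since $\mathsf X$ determines $\theta_T$, the generalization error equals $\mathbb E\,\Gamma(\theta_T)$. For deterministic $\phi$, we have $\mathbb E\,\Gamma(\phi)=0$.

**Lemma B.2.** *Suppose that $\Theta$ has affine dimension at most $k$ and that the losses, restricted to $\Theta$, are $C'$-Lipschitz. For every attack, every deterministic $\phi\in\Theta$ and every $r>0$,*
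$$
\Big\|\sup_{\theta\in\Theta,\ \|\theta-\phi\|\le r}|\Gamma(\theta)-\Gamma(\phi)|\Big\|_{L^4}\lesssim C'r\,\Psi_k .
$$

*Proof.* The process $R_{\mathcal H}-\widehat R_{\mathcal H}$ averages $hm$ independent centered terms, so (A3) applies with $K\lesssim C'/\sqrt{hm}$. Conditional Jensen gives the bound $C'r\sqrt{k/(hm)}$. It remains to prove the bound $C'r\min\{1,\Delta\}\min\{1,\sqrt{k/h}\}$.

*One hidden bit per participant.* Write $\Gamma=\frac1m\sum_j\Gamma_j$, where $\Gamma_j$ is the posterior gap of the $j$-th samples of the $h$ participants. By the triangle inequality, it suffices to treat one $j$.

Draw independent $z_i^+,z_i^-\sim p_i$ and uniform signs $J_i$, and let $z_i^{J_i}$ be the $j$-th sample of participant $i$. Let $\mathcal G$ be generated by these pairs, all other samples and the attacker's seed. Put $a_i(\theta)=\ell(\theta;z_i^-)-\ell(\theta;z_i^+)$. The unused sample $z_i^{-J_i}$ is independent of $\mathsf X$, so
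$$
\Gamma_j(\theta)=\mathbb E\Big[\frac1h\sum_iJ_i\,a_i(\theta)\ \Big|\ \mathsf X\Big]. \tag{6}
$$

*The posterior means of the bits are independent.* Each honest message has the form
$$
x_t^i=c_t^i+J_iv_t^i+\xi_t^i,
$$
where $c_t^i$ and $v_t^i$ are functions of $\mathcal G$ and earlier messages, and $\|v_t^i\|\le C/m$. Append a fictitious round $T$ of the same form, with $c_T^i=0$ and $v_T^i$ chosen so that $\sum_{t\le T}\|v_t^i\|^2=\sigma^2\Delta^2$ exactly. Set
$$
Y_i=\sigma^{-2}\sum_{t\le T}\langle v_t^i,x_t^i-c_t^i\rangle=J_i\Delta^2+G_i,\qquad G_i=\sigma^{-2}\sum_{t\le T}\langle v_t^i,\xi_t^i\rangle .
$$
Given $\mathcal G$, the likelihood of the extended transcript is proportional, as a function of $J$, to $\prod_ie^{J_iY_i}$. The posterior mean of $J_i$ is therefore $M_i=\tanh Y_i$.

Conditioning on successive rounds shows that, for every $\lambda\in\mathbb R^h$,
$$
\mathbb E\big[\exp\big(\langle\lambda,G\rangle-\tfrac12\Delta^2\|\lambda\|^2\big)\ \big|\ \mathcal G,J\big]=1.
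$$
Hence $G\sim\mathcal N(0,\Delta^2I_h)$, independently of $(\mathcal G,J)$. The $M_i$ are thus i.i.d., symmetric and independent of $\mathcal G$. Since $|M_i|\le\min\{1,|Y_i|\}$, we have $\|M_i\|_{\psi_2}\lesssim\min\{1,\Delta\}$.

*Chaining.* By the tower property, we may replace $J_i$ by $M_i$ in (6). By conditional Jensen, it suffices to bound the $L^4$ norm of
$$
\sup_\theta\Big|\frac1h\sum_iM_i\big(a_i(\theta)-a_i(\phi)\big)\Big|.
$$
The triangle inequality bounds it by $2C'r\|M_1\|_{L^4}\lesssim C'r\min\{1,\Delta\}$. Applying (A3) conditionally on $\mathcal G$ bounds it by a constant times $C'r\min\{1,\Delta\}\sqrt{k/h}$. ∎

Our attacks have two phases, as in [1]. For the first $T_1=\lceil T/2\rceil$ rounds, the attacker sends zeros and listens. It acts during the remaining $T_2=\lfloor T/2\rfloor\ge T/3$ rounds.

Suppose that changing one sample shifts a participant's gradient by a fixed vector of norm $C/m$. The likelihood-ratio test on the first phase then reports $\mathcal S$ with probabilities $\pi$ under $\mathcal S$ and $\pi'$ under $\mathcal S'$, where
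$$
\pi-\pi'\ge2\Phi(\Delta/\sqrt8)-1\ge\tfrac14\min\{1,\Delta\}. \tag{7}
$$
Here $\Phi$ is the standard normal distribution function.

A *response* is a possibly randomized map from the honest messages of one round to the Byzantine messages of that round.

**Lemma B.3.** *Let $F$ be robust and $T\ge2$. Fix a Byzantine set and vectors $g_i$ with $\|g_i\|\le C$. Suppose that, on honest messages $g_i+\xi_i$, two responses give values of $\mathbb EF$ at distance at least $\beta$. Then*
$$
\mathrm{Stab}(F,\infty)\ge\gamma CT\beta\min\{1,\Delta\}/24 .
$$

*Proof.* Take $\Theta=\mathbb R^d$ and $\ell(\theta;z)=\langle\theta,z\rangle$ with $\|z\|\le C$. In $\mathcal S$, participant $i$ holds $m$ copies of $g_i$. Obtain $\mathcal S'$ by moving one sample a distance $C$ within the ball. Robustness ensures that all expectations below are finite.

Consider two attacks. The first uses response 1 throughout the second phase if the test reports $\mathcal S$, and response 2 otherwise. The second makes this choice with an independent coin that selects response 1 with probability $\pi'$.

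Honest messages are independent across rounds. Under $\mathcal S'$, the two attacks therefore give the same $\mathbb E\theta_T$. Under $\mathcal S$, their values of $\mathbb E\theta_T$ differ by at least $\gamma T_2(\pi-\pi')\beta$. For one of the attacks, $\|\mathbb E_{\mathcal S}\theta_T-\mathbb E_{\mathcal S'}\theta_T\|$ is at least half of this. Choose $z$ of norm $C$ in that direction and use (7). ∎

**Lemma B.4.** *Let $\varphi$ be a real Borel function of $n$ vectors that is permutation-invariant almost everywhere. For $x\in(\mathbb R^d)^h$, define*
$$
U(x)=\operatorname*{ess\,sup}_y\varphi(x,y),\qquad V(x)=\operatorname*{ess\,inf}_y\varphi(x,y),
$$
*with respect to Lebesgue measure on $(\mathbb R^d)^f$. Let $|I|\le f$, and let $x'$ agree with $x$ outside $I$. Then $V(x')\le U(x)$ for almost every $(x,x'_I)$.*

*Proof.* Let $y'$ consist of $f-|I|$ further vectors. By Fubini, almost every $(x,x'_I,y')$ satisfies
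$$
V(x')\le\varphi(x',x_I,y')=\varphi(x,x'_I,y')\le U(x).\qquad∎
$$

### B.2 Proof of Theorem 3.1

Say that $F$ has *accuracy* $b$ if $\|F-\bar x_{\mathcal H}\|_{L^2}\le b$ for every Byzantine set, every response and all honest messages $g_i+\xi_i$ with $\|g_i\|\le C$.

We have $\sqrt{\|\mathrm{Sc}(\mathcal H)\|_{\rm sp}/h}\le C+\sigma\|\Xi\|_{\rm sp}/\sqrt h$, where $\sigma\Xi$ is the noise matrix. By (A2), an $(f,\kappa)$-robust rule has accuracy $b=2\sqrt\kappa\,s$.

**Stability.** Let the datasets differ at participant 1. Let $\ell_t^i$ be the function whose gradient participant $i$ uses in round $t$. Define $\phi_0=\theta_0$ and
$$
\phi_{t+1}=\Pi_\Theta\Big(\phi_t-\frac\gamma h\sum_{i\in\mathcal H\setminus\{1\}}\big(\nabla\ell_t^i(\phi_t)+\xi_t^i\big)\Big).
$$
This run is a function of the enlarged transcript of Lemma B.1, and it has the same law under both datasets. By (A1),
$$
\|\theta_{t+1}-\phi_{t+1}\|\le\|\theta_t-\phi_t\|+\gamma\|F(x_t)-\bar x_{t,\mathcal H}\|+\frac\gamma h\|x_t^1\|.
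$$
Under either dataset, therefore,
$$
\|\theta_T-\phi_T\|_{L^2}\le\min\Big\{D,\ \gamma T\Big(b+\frac{C+\sigma\sqrt d}h\Big)\Big\}.
$$
Apply Lemma B.1 to $W=\ell(\theta_T;z)-\ell(\phi_T;z)$. The contributions of $\phi_T$ cancel, so
$$
\mathrm{Stab}(F,D)\le3C\min\Big\{D,\ \gamma T\Big(b+\frac{C+\sigma\sqrt d}h\Big)\Big\}\min\{1,\Delta\}. \tag{8}
$$
Since $(C+\sigma\sqrt d)/h\le s/\sqrt h\le\sqrt\kappa\,s$, this proves (2). The argument applies unchanged to Safe-DSGD.

Under strong convexity, the first term of the recursion gains the factor $1-\gamma\mu(h-1)/h\le1-\gamma\mu/2$. Summing the geometric series replaces $\gamma T$ by $\min\{\gamma T,2/\mu\}$.

**Generalization.** Now let $\phi_t$ be noiseless projected gradient descent on $R_{\mathcal H}$ from $\theta_0$, which is deterministic. Put $r_t=\|\theta_t-\phi_t\|_{L^2}$.

The average honest noise is centered, independent of the data and the past, and has second moment $\sigma^2d/h$. Also,
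$$
\|\nabla\widehat R_{\mathcal H}(\phi_t)-\nabla R_{\mathcal H}(\phi_t)\|_{L^2}\le C/\sqrt{hm}.
$$
Applying (A1) to $\widehat R_{\mathcal H}$ gives
$$
r_{t+1}\le\sqrt{r_t^2+\gamma^2\sigma^2d/h}+\gamma\big(b+C/\sqrt{hm}\big).
$$
By induction, $r_t\le\gamma\sigma\sqrt{td/h}+\gamma t(b+C/\sqrt{hm})$. Hence
$$
r_T\le r:=\min\{D,\ \gamma s(\sqrt T+3T\sqrt\kappa)\}.
$$

Let $W(r')$ be the supremum in Lemma B.2 with center $\phi_T$ and radius $r'$. Markov's inequality gives $\mathbb P(\|\theta_T-\phi_T\|>2^jr)\le4^{-j}$. Using $\mathbb E\,\Gamma(\phi_T)=0$ and Hölder's inequality,
$$
|\mathbb E\,\Gamma(\theta_T)|\le\mathbb EW(r)+\sum_{j\ge0}\|W(2^{j+1}r)\|_{L^4}\,4^{-3j/4}\lesssim Cr\Psi_d .
$$
This is (3). ∎

### B.3 Proof of Theorem 3.2

We construct pairs of responses as in Lemma B.3 with gaps at least
$$
\frac{fC}{2n},\qquad\frac{\sigma\sqrt{fd}}n,\qquad\frac{\sigma f}{2n}.
$$
The largest of these is at least $(fC+\sigma f+\sigma\sqrt{fd})/(5n)$, which gives (4). Fix a unit vector $u$ and independent $\xi_1,\dots,\xi_n\sim\mathcal N(0,\sigma^2I)$.

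**The gap $fC/(2n)$.** Partition $[n]$ into at most $2n/f$ blocks of size at most $f$. Starting from $\xi$, add $Cu$ to the inputs one block at a time. By equivariance, $\mathbb EF$ changes by $Cu$ in total. Some step therefore changes it by at least $fC/(2n)$. Choose a Byzantine set containing that block. The two responses simulate the inputs before and after that step.

**The gap $\sigma\sqrt{fd}/n$.** Equivariance gives $F(\xi)=\bar\xi+F(\xi-\bar\xi)$, and the two terms are independent. Hence
$$
\sum_{i=1}^n\mathbb E\langle F(\xi),\xi_i\rangle=n\,\mathbb E\|\bar\xi\|^2=\sigma^2d .
$$
Let $\mathcal B$ index the $f$ largest summands, and put $M(y)=\mathbb E[F(\xi)\mid\xi_{\mathcal B}=y]$. By Cauchy–Schwarz,
$$
\frac{\sigma^2fd}n\le\mathbb E\Big\langle M(\xi_{\mathcal B})-\mathbb EM(\xi_{\mathcal B}),\ \sum_{i\in\mathcal B}\xi_i\Big\rangle\le\sigma\sqrt{fd}\ \|M(\xi_{\mathcal B})-\mathbb EM(\xi_{\mathcal B})\|_{L^2}.
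$$
So there are $y^+,y^-$ with $\|M(y^+)-M(y^-)\|\ge\sigma\sqrt{fd}/n$. Take $g_i=0$ and these two constant responses.

**The gap $\sigma f/(2n)$.** For $f=1$ the previous gap suffices, so let $f\ge2$. Let $\varphi$ be the average of $\langle F,u\rangle$ over all permutations of the inputs. It suffices to find responses with the required gap for $\varphi$, because some permutation then gives at least that gap for $F$.

Take $x\sim\mathcal N(0,\sigma^2I)^{\otimes h}$, and let $U,V$ be as in Lemma B.4. Robustness implies that they have at most linear growth. Define
$$
V_I(x)=\operatorname*{ess\,sup}_{x'_I}V(x_{I^c},x'_I),\qquad W_j=\max_{|I|=j}V_I .
$$
By Fubini, $V_I\le V_{I'}$ almost everywhere when $I\subseteq I'$. Together with Lemma B.4, this gives
$$
V=W_0\le W_1\le\dots\le W_f\le U\quad\text{almost everywhere.}
$$
Translating all inputs by $v$ adds $\langle v,u\rangle$ to $W_j$. The independence argument above therefore yields
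$$
\sum_{i=1}^h\mathbb E[\langle x_i,u\rangle W_j]=\sigma^2. \tag{9}
$$

Fix $j\le f-2$ and $i\in[h]$. Let $A_i$ and $B_i$ be the maxima of $V_I$ over sets $I\ni i$ of sizes $j+1$ and $j+2$, respectively. Neither depends on $x_i$, and almost everywhere
$$
W_j\le A_i\le W_{j+1}\le B_i\le W_{j+2}.
$$
Consequently,
$$
\begin{aligned}
\mathbb E[\langle x_i,u\rangle W_{j+1}]
&=\mathbb E[\langle x_i,u\rangle(W_{j+1}-A_i)]\\
&\le\mathbb E[\langle x_i,u\rangle_+]\;\mathbb E[B_i-A_i]
\le\frac\sigma{\sqrt{2\pi}}\,\mathbb E[W_{j+2}-W_j].
\end{aligned}
$$
Summing over $i$ and using (9) gives $\mathbb E[W_{j+2}-W_j]\ge\sqrt{2\pi}\,\sigma/h$. Telescoping,
$$
\mathbb E[U-V]\ge\lfloor f/2\rfloor\frac{\sqrt{2\pi}\,\sigma}h>\frac{\sigma f}{2n}.
$$
Let the two responses draw many independent Gaussian candidates $y$, and keep the one with the largest or the smallest $\varphi(x,y)$. By dominated convergence, their gap tends to $\mathbb E[U-V]$. This completes the proof of (4).

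**A rule satisfying (5).** We use the resilience criterion of [12]. For $|A|=h$, let
$$
\mathrm{res}(A)=\max_{I\subseteq A,\ |I|\le f}\Big\|\sum_{i\in I}(x_i-\bar x_A)\Big\|.
$$
The rule returns $\bar x_{A^*}$ for a minimizer $A^*$, with ties broken by a fixed order. It is translation-equivariant.

For any $A$ of size $h$, the set $A\cap A^*$ has at least $n-2f$ elements and omits at most $f$ elements of each set. Comparing both means with $\bar x_{A\cap A^*}$ gives
$$
\|\bar x_{A^*}-\bar x_A\|\le\frac{2\,\mathrm{res}(A)}{n-2f}.
$$
Cauchy–Schwarz gives $\mathrm{res}(A)^2\le f\|\mathrm{Sc}(A)\|_{\rm sp}$, which yields the stated $\kappa$.

For $A=\mathcal H$, the gradients contribute at most $2fC$ to $\mathrm{res}(A)$. The noise contributes the largest norm among at most $(eh/f)^f$ centered Gaussian vectors, each with covariance at most $\sigma^2fI$. By (A2) and a union bound,
$$
\|\mathrm{res}(\mathcal H)\|_{L^2}\lesssim fC+\sigma\sqrt{fd}+\sigma f\sqrt{\ln(en/f)}.
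$$
Substituting the resulting accuracy into (8) proves (5). ∎

### B.4 Proof of Theorem 3.3

The upper bounds follow from Theorem 3.1, since $\kappa\le24f/n<8$. In the strongly convex case, we also use that the gradient bound forces $\operatorname{diam}\Theta\le2C/\mu$.

For the lower bounds, take $\mathcal H=[h]$ and let $e_0,\dots,e_{d-1}$ be the standard basis. Put $q=n-2f$, so that $q\ge2$ and $q>h/2$. The accuracy bound of Section B.2 shows that, for every response,
$$
\|F\|_{L^2}\le s+2\sqrt8\,s\le7s. \tag{10}
$$

#### B.4.1 Steering one round

We need two facts about scatter matrices. First, $\mathrm{Sc}(A)\preceq\mathrm{Sc}(A')$ when $A\subseteq A'$, because
$$
v^\top\mathrm{Sc}(A)v=\min_c\sum_{i\in A}(\langle x_i,v\rangle-c)^2 .
$$

Second, distinct sets $A,A'$ of equal size at least 2 have different scatter norms for almost every input. To see this, vary only $x_i$ for some $i\in A\setminus A'$. With $w=x_i-\bar x_{A\setminus i}$,
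$$
\|\mathrm{Sc}(A)\|_{\rm sp}=\big\|\mathrm{Sc}(A\setminus i)+(1-1/|A|)ww^\top\big\|_{\rm sp}
$$
is convex in $w$. Its minimizers are orthogonal to a top eigenvector of $\mathrm{Sc}(A\setminus i)$, and every other level set lies in the boundary of a convex set. All level sets are therefore null. In particular, SMEA is permutation-invariant almost everywhere.

**Lemma B.5.** *Let $0<\zeta\le1/1000$, let $u$ be a unit vector, and let $x_i=g_i+\xi_i$, where*
$$
\|g_i\|\le C,\qquad\langle g_i,e_0\rangle=\frac{Ci}{3h},\qquad|\langle g_i,u\rangle|\le\zeta^2C .
$$

*(a) Suppose that $\sigma\le\zeta s$. There are two responses such that, with probability at least $1-e^{-h}$, they give $\langle F,u\rangle=c(x)\pm w(x)$, where $|c(x)|\le8\zeta s$ and $w(x)\ge\sqrt{f/q}\;s/60$.*

*(b) Suppose that $f\ge\alpha n$ and $\zeta=\alpha/1000$. For every $\sigma>0$, there is a response giving $\langle F,u\rangle\ge\zeta^2s$ with probability at least $1-e^{-\alpha^2n/8}$.*

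*These responses do not require knowledge of the $g_i$.*

*Proof of (a).* Let $A^*$ minimize $\|\mathrm{Sc}(A)\|_{\rm sp}$ over honest sets of size $q$, and let $\Lambda$ be the minimum. The minimizer is almost surely unique. Put $M=\Lambda I-\mathrm{Sc}(A^*)\succeq0$. If $u^\top Mu>0$, all Byzantine participants send
$$
y=\bar x_{A^*}\pm\sqrt{\frac h{fq}}\;\frac{Mu}{\sqrt{u^\top Mu}} .
$$
Writing $\mathcal B$ for the Byzantine set,
$$
\mathrm{Sc}(A^*\cup\mathcal B)=\mathrm{Sc}(A^*)+\frac{Muu^\top M}{u^\top Mu}\preceq\Lambda I .
$$
Every other set of size $h$ contains an honest set of size $q$ different from $A^*$, so its scatter norm exceeds $\Lambda$. SMEA therefore selects $A^*\cup\mathcal B$, and
$$
\langle F,u\rangle=\langle\bar x_{A^*},u\rangle\pm\sqrt{f/q}\,\sqrt{u^\top Mu/h}. \tag{11}
$$

By (A2), outside an event of probability at most $(2+h^2/2)e^{-9h/2}\le e^{-h}$, the following hold:

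- the vectors $(\langle\xi_i,e_0\rangle)_i$ and $(\langle\xi_i,u\rangle)_i$ have norm at most $4\sigma\sqrt h$;
- $\|x_i-x_j\|/\sqrt2\ge\sigma(\sqrt d/2-3\sqrt h)$ for all honest $i\ne j$.

Any $q$ distinct integers have sum of squared deviations from their mean at least $q(q^2-1)/12\ge h^3/128$. Using either the direction $e_0$ or a pair of points of $A^*$, we obtain
$$
\sqrt{\Lambda/h}\ge\max\Big\{\frac C{34},\ \frac\sigma2\sqrt{\frac dh}\Big\}-4\sigma\ge\frac s{36}-5\zeta s .
$$
Also, $Q:=\sum_{i\in\mathcal H}\langle x_i,u\rangle^2$ satisfies $\sqrt{Q/h}\le\zeta^2C+4\sigma\le5\zeta s$. Since $u^\top Mu\ge\Lambda-Q$,
$$
\sqrt{u^\top Mu/h}\ge\frac s{36}-10\zeta s\ge\frac s{60},\qquad|\langle\bar x_{A^*},u\rangle|\le\sqrt{Q/q}\le8\zeta s .
$$
Together with (11), this proves (a).

*Proof of (b).* If $\sigma\le\zeta s$, use (a) and $\sqrt{f/q}/60\ge16\zeta$. Suppose now that $\sigma>\zeta s$, so that $|\langle g_i,u\rangle|\le\zeta\sigma$.

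Let $U,V$ be as in Lemma B.4 for $\varphi=\langle F,u\rangle$. Denote reflection in the hyperplane $\{\langle\cdot,u\rangle=\zeta\sigma\}$ by $\dagger$. Let $P=\bigotimes_iP_i$ be the law of the honest messages and $P^\dagger$ its reflection. Since $\|g_i-g_i^\dagger\|\le4\zeta\sigma$, we have $\mathrm{TV}(P_i,P_i^\dagger)\le2\zeta$.

Put $A=\{U<\zeta\sigma\}$, and suppose that $P(A)>0$. SMEA commutes with reflections, so $A^\dagger=\{V>\zeta\sigma\}$ and $P^\dagger(A^\dagger)=P(A)$.

Following [14], couple $x\sim P(\cdot\mid A)$ and $x'\sim P^\dagger(\cdot\mid A^\dagger)$ one participant at a time. At each step, use a maximal coupling of the conditional laws, with independent draws from the residual laws upon disagreement. Let $I$ be the set of disagreements. The triangle inequality through $P_i$ and $P_i^\dagger$, Pinsker's inequality, Cauchy–Schwarz and the chain rule give
$$
\mathbb E|I|\le2\zeta h+2\sqrt{\frac h2\ln\frac1{P(A)}} .
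$$
For each value of $I$, the pair $(x,x'_I)$ has a Lebesgue density. Since $V(x')>U(x)$, Lemma B.4 forces $|I|>f$ almost surely. As $2\zeta h\le f/2$, it follows that
$$
P(A)\le e^{-f^2/(8h)}\le e^{-\alpha^2n/8}.
$$
Outside $A$, we have $U(x)\ge\zeta\sigma>\zeta^2s$. The attacker then draws Gaussian candidates until one gives $\langle F,u\rangle\ge\zeta^2s$, which happens almost surely. On $A$ it sends zeros. ∎

**Proof of part (i).** If $\sigma\le s/1000$, apply Lemma B.5(a) with $\zeta=1/1000$, $g_i=\frac{Ci}{3h}e_0$ and $u=e_1$. Let both responses send zeros when the conclusion of (a) fails. Their gap is at least $\sqrt{f/n}\,s/60$, and Lemma B.3 applies.

Otherwise $\sigma>s/1000\ge C/1000$, so $\max\{f,d\}\ge\alpha n$ by hypothesis. Then
$$
\frac{\sigma(f+\sqrt{fd})}n\ge\frac{\sqrt\alpha}{1000}\sqrt{\frac fn}\;s,
$$
and (4) applies. ∎

#### B.4.2 Steering the final iterate

From now on, assume $f\ge\alpha n$, $d\ge3$ and $T\ge4$. Put
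$$
\zeta=\alpha/1000,\qquad\beta=\zeta^2s,\qquad p_0=e^{-\alpha^2n/8},\qquad\rho=\min\{D,\gamma Ts\}.
$$
For $2k<d$, let $E=\operatorname{span}(e_{k+1},\dots,e_{2k})$. Call an instance *$(k,r)$-steerable* if $\Theta$ is the centered ball of radius $r$ in $E$ and, for every dataset that can occur and every $\theta\in\Theta$,
$$
\nabla\widehat R_i(\theta)\in\frac{Ci}{3h}e_0+\operatorname{span}(e_1,\dots,e_k)+v_i(\theta),\qquad v_i(\theta)\in E,\quad\|v_i(\theta)\|\le\zeta^2C .
$$
If $k\ge2$, we also require a fixed unit vector $u_0\in E$ such that all $v_i(\theta)$ vanish when $\langle\theta,u_0\rangle\le0$.

**Lemma B.6.** *For every $\eta\in(0,1)$, there are $\nu\in(0,1/4]$, $c_0>0$ and $n_0$, depending only on $\alpha$ and $\eta$, with the following property. For $n\ge n_0$ and any $D>0$, there is a radius $r\in[c_0\rho,\rho/2]$ such that, on any $(k,r)$-steerable instance with $k\le\max\{1,\nu d\}$, the attacker can select any target $\theta^*\in E$ of norm $r$ after the first phase and ensure that*
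$$
\|\theta_T-\theta^*\|_{L^2}\le\eta r .
$$

*Proof.* Choose $K_1\ge2$, and then $K_2\ge K_1$, so that
$$
4e^{-\zeta^2K_1/6}+\frac{98K_1}{\zeta^2K_2}\le\eta^2 .
$$
Conditionally on the data and the past, Lemma B.5(b) applies in every unit direction $u\in E$.

*Small steps: $\rho\ge K_2\gamma s$.* Take $r=\rho/K_1$, and let $w_t=\|\theta_t-\theta^*\|\le2r$. In each round of the second phase, use Lemma B.5(b) with $u=(\theta_t-\theta^*)/w_t$, or with any unit $u\in E$ if $w_t=0$. By (10), for large $n_0$ the conditional mean of $\langle F,u\rangle$ is at least
$$
\beta(1-p_0)-7s\sqrt{p_0}\ge\beta/2 .
$$
Therefore
$$
\mathbb Ew_{t+1}^2\le\mathbb Ew_t^2-\gamma\beta\,\mathbb Ew_t+49\gamma^2s^2\le\Big(1-\frac{\gamma\beta}{2r}\Big)\mathbb Ew_t^2+49\gamma^2s^2 .
$$
After $T_2\ge T/3$ rounds,
$$
\frac{\mathbb Ew_T^2}{r^2}\le4e^{-\gamma\beta T/(6r)}+\frac{98\gamma s^2}{\beta r}\le\eta^2 .
$$

*Large steps: $\rho<K_2\gamma s$.* Take $r=\eta\zeta^2\rho/(8K_2)\le\eta\gamma\beta/8$, and put $u^*=\theta^*/r$. The attacker uses only the last two rounds.

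If $k\ge2$, apply Lemma B.5(b) with $u=u_0$ in round $T-2$. On success, $\langle\theta_{T-1},u_0\rangle<0$, so the next honest gradients lie in $\operatorname{span}(e_0,\dots,e_k)$.

In round $T-1$, apply Lemma B.5(b) with $u=-u^*$. If $k\ge2$, randomize this response as follows. Draw a Haar-distributed orthogonal map $O$ fixing $e_0,\dots,e_k,u^*$, compute the response $y$ to $Ox$, and send $O^{-1}y$. The aggregate is $O^{-1}F(Ox,y)$.

Condition on the data and on a past in which round $T-2$ succeeded. Then $Ox$ has the law of $x$ and is independent of $O$, so the success probability is unchanged. Moreover, the projection $F^\perp$ of the aggregate onto $E\cap(u^*)^\perp$ has second moment at most
$$
\frac{k-1}{d-k-2}\,49s^2\le98\nu s^2 .
$$
If $k=1$, then $F^\perp=0$.

When the steering rounds succeed, the projection of $\theta_{T-1}-\gamma F$ onto $E$ is $au^*+v$, where $a\ge\gamma\beta$ and $v=\theta_{T-1}-\gamma F^\perp$. Its norm is at least $a-r\ge r$, so projection onto $\Theta$ rescales it to norm $r$. Hence $\|\theta_T-\theta^*\|\le2r\|v\|/a$. Including the failure events,
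$$
\frac{\|\theta_T-\theta^*\|_{L^2}}r\le\frac\eta4+\frac{20\sqrt\nu}{\zeta^2}+2\sqrt{2p_0}.
$$
This is at most $\eta$ for small $\nu$ and large $n_0$. ∎

#### B.4.3 Stability in part (ii)

Apply Lemma B.6 with $k=1$ and $\eta=1/12$, so that $E=\mathbb Re_2$. Use the loss $\langle\theta,z\rangle$ with $\|z\|\le2C/3$. Participant $i$ holds $m$ copies of $\frac{Ci}{3h}e_0$, except that one sample of participant 1 is shifted by $Ce_1/2$ in $\mathcal S$ and by $-Ce_1/2$ in $\mathcal S'$. This instance is steerable.

The attacker chooses $\theta^*=re_2$ if the test reports $\mathcal S$, and $\theta^*=-re_2$ otherwise. By (7), the means of $\langle\theta^*,e_2\rangle$ under the two datasets differ by at least $r\min\{1,\Delta\}/2$. By Lemma B.1, the means of $\langle\theta_T-\theta^*,e_2\rangle$ differ by at most $r\min\{1,\Delta\}/4$. The test point $z=Ce_2/2$ therefore gives
$$
\mathrm{Stab}(F,D)\ge Cr\min\{1,\Delta\}/8\gtrsim_\alpha C\rho\min\{1,\Delta\}.
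$$

This argument works for every $D>0$. In the strongly convex case, replace $D$ by $\min\{D,\zeta^2C/\mu\}$ and add $\mu\|\theta\|^2/2$ to the loss. The instance remains steerable, with $v_i(\theta)=\mu\theta$. Subtracting the losses at the two test points $\pm Ce_2/2$ cancels the quadratic term, so one of these points gives the same bound. ∎

#### B.4.4 Generalization in part (ii)

Apply Lemma B.6 with an absolute constant $\eta$ fixed below, and take $k=\max\{1,\lfloor\nu d\rfloor\}\ge\nu d/2$. The attacker will estimate a vector of signs from the data and then steer the model to a point that encodes this vector.

**The distributions.** Define integers $N,p,l$ as follows:

- if $k\le h$, let $N=k$, $p=\lfloor h/k\rfloor$ and $l=1$;
- if $k>h$, let $p=1$, $l=\min\{\lfloor k/h\rfloor,m\}$ and $N=hl$.

In both cases $N\le k$. Call $h'=Np/l\in[h/2,h]$ of the honest participants *active*. Assign $l$ labels from $[N]$ to each of them, so that each label has $p$ owners.

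A sample of participant $i$ is $z=(c,j,\tau)$ with $c=Ci/(3h)$. For an active participant, $j$ is uniform among its labels and $\tau$ is an independent uniform sign. For the others, $j=1$ and $\tau=0$.

Let $Z_j$ be the sum of $\tau$ over all samples with label $j$. It is a sum of $pm$ independent symmetric variables in $\{-1,0,1\}$, and
$$
v:=\mathbb EZ_j^2=pm/l\ge1,\qquad\mathbb EZ_j^4\le v+3v^2\le4v^2,\qquad Nv=h'm .
$$

**The loss.** We use a packing construction of the type introduced in [13]. Choose unit vectors $u_a\in E$, indexed by $a\in\{\pm1\}^N$, at pairwise distances at least $1/4$.

For $k=1$, take the two unit vectors of $E$. For $k\ge2$, fix a unit $u_0\in E$. By volume comparison, the ball of radius $7/8$ in $E\cap u_0^\perp$ contains a $1/4$-separated set of size at least $\lceil(7/2)^{k-1}\rceil\ge2^k$. Lift it to the unit hemisphere around $u_0$. Distances do not decrease, and $\langle u_a,u_0\rangle>1/8$.

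Let $\lambda=1/128$ and $t_a(\theta)=\langle u_a,\theta\rangle-(1-\lambda)r$. A point $\theta\in\Theta$ with $t_a(\theta)\ge0$ is within distance $r/8$ of $ru_a$, strictly so if $t_a(\theta)>0$. Thus, on $\Theta$,
$$
t_a(\theta)\ge0\ \Longrightarrow\ t_{a'}(\theta)\le0\quad\text{for all }a'\ne a. \tag{12}
$$
When $k\ge2$, $t_a(\theta)\ge0$ also implies $\langle\theta,u_0\rangle>0$.

Set $C'=\min\{\zeta^2C,\lambda r/\gamma\}$. Since $\rho\ge\gamma C$, we have $C'\ge\min\{\zeta^2,\lambda c_0\}\,C$. Define
$$
H_{j,\tau}(\theta)=C'\max\Big\{0,\ \max_{a:\,a_j\tau=-1}t_a(\theta)\Big\},
$$
with $H_{j,0}=0$, and take the loss
$$
\ell(\theta;c,j,\tau)=c\langle e_0,\theta\rangle+\frac C3\tau\langle e_j,\theta\rangle+\min_{w\in\mathbb R^d}\Big\{H_{j,\tau}(w)+\frac{\|w-\theta\|^2}{2\gamma}\Big\}.
$$
The last term is a Moreau envelope. It is convex and $(1/\gamma)$-smooth, and its gradient lies in $E$ and has norm at most $C'$. It vanishes, together with its gradient, wherever $H_{j,\tau}=0$. The loss therefore satisfies the assumptions of Section 2, and the instance is steerable. On $\Theta$ the two linear terms vanish, so the restricted loss is $C'$-Lipschitz.

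Let $\psi$ be the Moreau envelope of $t\mapsto C't_+$ with parameter $\gamma$. For $\theta\in\Theta$, we claim that
$$
\ell(\theta;c,j,\tau)=\sum_{a:\,a_j\tau=-1}\psi(t_a(\theta)).
$$
Both sides vanish if none of these $t_a(\theta)$ is positive. If one is positive, the proximal point of the single hinge $C'(t_a)_+$ is
$$
\theta-\min\{t_a(\theta),\gamma C'\}\,u_a .
$$
This point lies in $\Theta$ and satisfies $t_a\ge0$. By (12), $H_{j,\tau}$ equals the single hinge there. Since $H_{j,\tau}$ dominates that hinge everywhere, the two envelopes agree at $\theta$, which proves the claim.

For an active sample, $\mathbf 1\{a_j\tau=-1\}=(1-a_j\tau)/2$. Writing $\widehat Z=\mathbb E[Z\mid\mathsf X]$, we obtain, on $\Theta$,
$$
\Gamma(\theta)=\frac1{2hm}\sum_a\psi(t_a(\theta))\,\langle a,\widehat Z\rangle. \tag{13}
$$
Also, $\gamma C'\le\lambda r$ implies $\psi(\lambda r)\ge C'\lambda r/2$.

**Inference.** For each label $j$, the attacker sums the $e_j$-coordinates sent by its $p$ owners, averages over the first phase, and multiplies by $3m/C$. The result is $Z_j+\omega G_j$, where $G_j$ is a standard Gaussian independent of the data and
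$$
\omega^2=\frac{9pm^2\sigma^2}{C^2T_1}\le\frac{18p}{\Delta^2}.
$$
Let $\hat a_j$ be the sign of this statistic. The Paley–Zygmund inequality gives $\mathbb P(Z_j^2\ge v/2)\ge1/16$, so
$$
\mathbb E[\hat a_jZ_j]=\mathbb E\big[|Z_j|\,(2\Phi(|Z_j|/\omega)-1)\big]\gtrsim\min\{\sqrt v,\ v/\omega\}.
$$
By construction, $1/v\gtrsim\min\{1,k/(hm)\}$ and $1/p\ge\min\{1,k/h\}$. Since $Nv\ge hm/2$,
$$
\frac{\mathbb E\langle\hat a,Z\rangle}{2hm}\gtrsim\min\{v^{-1/2},\omega^{-1}\}\gtrsim\Psi_k .
$$
The attacker selects $\theta^*=ru_{\hat a}$. As $\hat a$ is a function of $\mathsf X$, (13) gives
$$
\mathbb E\,\Gamma(\theta^*)\ge c_1C'r\Psi_k
$$
for an absolute constant $c_1>0$.

**The steering error.** Put $W=\max_a|\langle a,\widehat Z\rangle|/(2hm)$. By (12) and (13), $\Gamma$ is $C'W$-Lipschitz on $\Theta$, with $\Gamma(0)=0$ and $\sup_\Theta|\Gamma|=\psi(\lambda r)W$. Lemma B.2, applied with dimension $k$ and Lipschitz constant $C'$, therefore gives $\|W\|_{L^2}\le c_2\Psi_k$ for an absolute constant $c_2$. By Cauchy–Schwarz and Lemma B.6,
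$$
\mathbb E|\Gamma(\theta_T)-\Gamma(\theta^*)|\le c_2\,\eta\,C'r\Psi_k .
$$

Neither $c_1$ nor $c_2$ depends on $\eta$, so we may fix $\eta=\min\{1/2,\ c_1/(2c_2)\}$. Then $\nu$, $c_0$ and $n_0$ depend only on $\alpha$. Using $r\ge c_0\rho$ and $\Psi_k\ge\sqrt{\nu/2}\,\Psi_d$, we conclude that
$$
\mathrm{Gen}(F,D)\ge\mathbb E\,\Gamma(\theta_T)\ge\frac{c_1}2C'r\Psi_k\gtrsim_\alpha C\min\{D,\gamma Ts\}\,\Psi_d .\qquad∎
$$
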